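\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt,leftmargin=0.35in}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fro}[1]{\|#1\|_F}
\DeclareMathOperator{\tr}{tr}

\title{\bf Learning Through Chaos: Feature Recovery and Acceleration in Quadratic Networks with Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent with a large constant step-size on a two-layer quadratic network of large width $r$, trained on polynomially many Gaussian samples labeled by a well-conditioned teacher. We prove that the training loss is governed for all time by a cubic map, and has monotonic, catapult, periodic, chaotic and divergent phases. Chaos does not prevent learning: for every normalized step-size below $\eta_c=3\sqrt3/2-1$, a value inside the chaotic phase, the network recovers the teacher's feature subspace from a random orthogonal initialization. The threshold is sharp: at step-sizes arbitrarily close above it, a nearly aligned network can become orthogonal to the teacher. Just below it, the oscillations accelerate learning. The condition number is of order $r$, and every stable step-size needs order $r$ iterations per digit of accuracy in the features. A suitable constant step-size and initial norm need only $O(\sqrt r\log r)$, without momentum or a schedule. Finally, ergodic trajectory averaging squares the test error, up to constants, but leaves a bias.
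\end{abstract}

\section{Introduction}

Gradient descent, $w_{t+1}=w_t-\eta\nabla\ell(w_t)$, is often run on neural networks with a step-size $\eta$ at which the loss does not decrease monotonically \citep{cohen}. \citet{chen} gave a global description of this regime for two-layer networks with quadratic activation and orthogonal training data. There each residual follows its own copy of the cubic map
\begin{equation}\label{eq:cubic}
f_a(z)=zg_a(z)=(z+a)(1-z)^2-a,\qquad g_a(z)=(z+a)(z-2)+1,
\end{equation}
with $a$ proportional to $\eta$, and training has five phases. They observed similar phases with Gaussian data. They left open a theory for such data, generalization bounds at large step-sizes, and the effect of averaging predictions along the trajectory.

Two questions lie behind these problems. Does a network whose loss never settles still learn? Can it learn \emph{faster} than one whose loss converges? Orthogonal samples do not interact, so they say little about either. We answer both questions for a student and a teacher of width $r$ with Gaussian inputs, the model of the non-orthogonal experiments of \citet{chen}.

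The cubic map reappears here for a different reason. It governs the norm of the weights, which is the mean prediction. The direction of the weights moves slowly, on a clock set by the orbit of the cubic map. When an update nearly cancels the current weights, this clock jumps ahead.

\begin{tcolorbox}[colback=blue!2,colframe=gray!10]
\textbf{Contribution 1.} For all step-sizes up to $\eta_c-O(1/r)$, where $\eta_c=3\sqrt3/2-1\approx1.598$, we bound the angle between student and teacher from above and below, at all times, in terms of an explicit clock (Theorem~\ref{thm:main}). The features are therefore learned even when the loss is chaotic. The constant $\eta_c$ cannot be increased (Theorem~\ref{thm:sharp}). For comparison, the minimizers lose stability at $\eta\approx1$.
\end{tcolorbox}

\begin{tcolorbox}[colback=blue!2,colframe=gray!10]
\textbf{Contribution 2.} Training in the chaotic phase can reduce the number of iterations per digit of accuracy from order $r$, the condition number, to $O(\sqrt r\log r)$ (Theorem~\ref{thm:acc}).
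\end{tcolorbox}

\begin{tcolorbox}[colback=blue!2,colframe=gray!10]
\textbf{Contribution 3.} We establish the five phases for Gaussian data (Theorem~\ref{thm:phases}) and determine the order of the test error of the trajectory average (Theorem~\ref{thm:avg}).
\end{tcolorbox}

\subsection{Related works}

\textbf{Specific models.} \citet{bruna} studied period-two orbits beyond the edge of stability. \citet{liang} found chaos and fractal convergence regions in matrix factorization. \citet{moon} proved convergence to a period-two orbit in rank-one factorization for normalized step-sizes in $(1,\sqrt5-1)$. \citet{hofmann} analyzes a hierarchy of solvable models built on the cubic map, and shows that in wide linear networks the best step-size can lie beyond the first stability edge. Feature learning in quadratic networks with Gaussian inputs has been analyzed for gradient flow and small-step SGD \citep{martin,benarous}. We know of no earlier recovery guarantee for these networks at step-sizes where training is chaotic.

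\textbf{General results.} \citet{selfstab}, \citet{gan} and \citet{macdonald} treat general losses near the stability threshold, where the oscillations are small. Ours have amplitude of order one and never stop. \citet{lu} show that SGD oscillations can help a network learn weak features.

\textbf{Acceleration.} \citet{doel} observed that fast gradient methods tend to be chaotic. Prescribed schedules with occasional long steps provably accelerate gradient descent \citep{oymak,altschuler}. \citet{wu} obtain a square-root dependence on the condition number with a constant step-size in regularized logistic regression. There the oscillation is transient and the minimizer is stable. In our setting the minimizers are unstable and the dynamics produces its own long steps. The idea that the weight norm sets an effective step-size is familiar from scale-invariant networks \citep{liarora}. \citet{dls} cancel the initial weights by weight decay to learn features in one step.

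\textbf{Dynamical systems.} The value $\eta_c$ is a classical landmark of the cubic family, at which its two symmetric invariant intervals merge \citep{rogers,hofmann}. We show that it is also the threshold for feature learning. We use two standard tools of interval dynamics, horseshoes and the Ulam--von Neumann arcsine coordinate.

\section{Analyzing gradient descent with a cubic-map clock}\label{sec:main}

\textbf{Notations and definitions.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$, $\fro{\cdot}$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Fix $\kappa\ge1$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\kappa$.

The teacher is a positive semidefinite matrix $M_*\in\R^{d\times d}$ of rank $r$ and trace $1$, with nonzero eigenvalues in $[1/(\kappa r),\kappa/r]$. The labels are $y_i=x_i^\top M_*x_i+\zeta_i$, where $\zeta_i$ is noise. The student has weights $U\in\R^{d\times r}$ and loss
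\[
\ell(U)=\frac1{4n}\sum_{i=1}^n\big(|U^\top x_i|^2-y_i\big)^2 .
\]
This is the network of \citet[Section 3.2]{chen} after rescaling the weights, labels and step-size. We consider
\begin{equation}\label{eq:gd}
U_{t+1}=U_t-\eta\nabla\ell(U_t)+\xi_tU_t .
\end{equation}
Plain gradient descent is the case $\xi_t=0$. The scalars $\xi_t$ are needed only for Theorem~\ref{thm:acc}(iii).

The data enter through a single number,
\[
\delta=\max\Big\{\sup_{|v|=|w|=1}\Big|\frac1n\sum_i(x_i^\top v)^2(x_i^\top w)^2-1-2(v^\top w)^2\Big|,\ \Big\|\frac1n\sum_i\zeta_ix_ix_i^\top\Big\|\Big\}.
\]
The Gaussian population loss is included as the case $\delta=0$. The test error of the predictor $x\mapsto x^\top Mx$ is
\[
\cR(M)=\mathbb E_{x\sim N(0,I)}\big(x^\top(M-M_*)x\big)^2=(\tr M-1)^2+2\fro{M-M_*}^2 .
\]
Let $\theta_t$ be the largest principal angle between the ranges of $U_t$ and $M_*$, and set
\[
M_t=U_tU_t^\top,\qquad s_t=\tr M_t,\qquad z_t=\eta(s_t-1),\qquad \eta_c=\tfrac{3\sqrt3}{2}-1,\qquad\gamma=\eta_c-\eta .
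\]
The \emph{clock} $\tau_t$ is defined by
\[
\mu_t=1-z_t+\xi_t,\qquad h_t=\frac{\eta}{r\mu_t},\qquad\tau_t=\sum_{j<t}h_j .
\]

\begin{definition}
Let $C_0=C_0(\kappa)$ be a sufficiently large constant. A run of \eqref{eq:gd} is \emph{admissible} if
\begin{enumerate}[label=(A\arabic*),leftmargin=0.5in]
\item $r\ge C_0$, $0<\eta\le\eta_c-C_0/r$, and $|\xi_t|\le\min(\eta,\gamma)/100$ for all $t$;
\item $r^{-2}\le s_0\le3$, $z_0\le1-\gamma/3$, and $\sigma_1(U_0)^2\le(1+\cos\theta_0)\,\sigma_r(U_0)^2$;
\item $\cos\theta_0>C_0r\delta$.
\end{enumerate}
An initialization is \emph{orthogonal} if $U_0=\sqrt{s_0/r}\,Q_0$ with $Q_0^\top Q_0=I$.
\end{definition}

Every orthogonal initialization with $r^{-2}\le s_0\le1$ satisfies (A2).

\medskip
\noindent\textbf{Feature learning.} Our main result is deterministic and holds for all time.

\begin{theorem}\label{thm:main}
Every admissible run satisfies the following for all $t\ge0$.
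\begin{enumerate}
\item We have $-\eta<z_t\le1-\gamma/3$, and
\[
z_{t+1}=f_\eta(z_t)+O(1/r+|\xi_t|),\qquad \ell(U_t)=\frac{z_t^2}{4\eta^2}+\frac1{4n}\sum_i\zeta_i^2+O(1/r).
\]
\item The clock satisfies $\eta t/(3r)\le\tau_t\le4\eta t/(\gamma r)$, and
\[
e^{-7\kappa\tau_t}\tan\theta_0-2r\delta\ \le\ \tan\theta_t\ \le\ e^{-\tau_t/(2\kappa)}\tan\theta_0+20\kappa r\delta .
\]
\item Suppose $\kappa=1$ and $Cr\delta<\varepsilon\le1$. If $\tau_t\ge C\log((2+\tan\theta_0)/\varepsilon)$, then $\cR(M_t/s_t)\le2\varepsilon^2/r$.
\end{enumerate}
\end{theorem}

In (iii), $2/r$ is the variance of the teacher's output, so $\varepsilon$ is a relative error. Thus for a teacher with orthogonal neurons of equal norm, the only lasting error of a chaotic iterate is its scale, up to sampling error.

\begin{cor}\label{cor:gauss}
Let $x_i\sim N(0,I_d)$ and $\zeta_i\sim N(0,\varsigma^2)$ be independent. With probability at least $1-e^{-d}$,
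\[
\delta\le C(1+\varsigma)\big(\sqrt{d/n}+d^2/n\big).
\]
Assume also \textup{(A1)}, let $U_0$ be orthogonal with $Q_0$ uniformly distributed and $r^{-2}\le s_0\le1$, and let $n\ge C(1+\varsigma)^2\rho^{-2}r^3d^{5/2}$ with $\rho\in(0,1)$. Then with probability at least $1-3\rho-2e^{-d/2}$ the run is admissible and $\tan\theta_0\le3\sqrt{rd}/\rho$.
\end{cor}

For $n\ge d^3$, part (iii) thus gives a test error $O((1+\varsigma)^2rd/n)$. This is the parametric rate, and it holds uniformly across the phases.

The proof of Theorem~\ref{thm:main} cannot use descent of the loss. Nor can it compare the run with a reference trajectory, since nearby chaotic orbits separate. It rests instead on three lemmas, which hold along every admissible run however $z_t$ moves.

\begin{lemma}\label{lem:norm}
There is $K=K(\kappa)$, independent of $C_0$, such that for all $t$,
\[
\min(\fro{U_0},\gamma/6)\le\fro{U_t}\le\sqrt3,\qquad z_t\le1-\gamma/3,\qquad\|M_t\|\le Ks_t/r .
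\]
Moreover $U_t$ has rank $r$, $\fro{U_{t+1}}=(\mu_t+\omega_t)\fro{U_t}$ with $|\omega_t|\le(6K+7\kappa)\eta/r$, and
\begin{equation}\label{eq:lognorm}
\log\big(\fro{U_t}/\fro{U_{t+1}}\big)\le rh_t(s_t-1/2).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:angle}
For all $t$,
\[
(1-6\kappa h_t)\tan\theta_t-10r\delta h_t\le\tan\theta_{t+1}\le\big(1-\tfrac{h_t}{2\kappa}\big)\tan\theta_t+10r\delta h_t .
\]
\end{lemma}

\begin{lemma}\label{lem:flat}
Let $\kappa=1$, $Y_t=\sigma_1(U_t)^2/\sigma_r(U_t)^2-1$ and $D_t=10\sin\theta_t+25r\delta$. Then
\[
1+Y_{t+1}\le(1+Y_t)e^{2h_tD_t},\qquad Y_{t+1}\le Y_te^{-h_ts_t+3h_tD_t}+3h_tD_t .
\]
\end{lemma}

\noindent\textbf{Sharpness of the threshold.} Beyond $\eta_c$ the factor $\mu_t$ can be negative, and the clock can run backwards.

\begin{theorem}\label{thm:sharp}
There are open intervals of step-sizes accumulating at $\eta_c$ from above with the following property. Let $\eta$ lie in one of them, and let $r\ge r_0(\eta)$, $d\ge2r$, $\kappa=1$, $\delta=0$ and $\xi_t=0$. For every $\theta_0\in(0,\pi/2)$ there is an orthogonal initialization with this angle and with $s_0\in[1/2,1]$ for which the iterates stay bounded and all principal angles tend to $\pi/2$.
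\end{theorem}

The initializations in this theorem are special, and we do not claim that learning fails for every $\eta>\eta_c$. The intervals are periodic windows. The next lemma constructs them on both sides of $\eta_c$ and measures their robustness.

\begin{lemma}\label{lem:window}
There is an absolute constant $\beta\in(0,1)$ such that for every large $k$ there exist $\eta_k^-<\eta_c<\eta_k^+$ with the following properties. Choose either sign, and put $b=1+\eta_k^\pm$, $\gamma_k=|\eta_k^\pm-\eta_c|$ and $v=\sqrt{b/3}$. Then $\gamma_k\asymp(1+\eta_c)^{-k}$. If
\[
u_{t+1}=u_t\,|b-u_t^2+\omega_t|,\qquad|\omega_t|\le\beta^2\gamma_k^2,\qquad|u_0-v|\le\beta\gamma_k,
\]
then $\mp(b-u_t^2)\asymp\gamma_k$ for $t\equiv1\pmod{k+2}$, and $b-u_t^2\ge1$ for all other $t$. The implicit constants are absolute.
\end{lemma}

\section{Applications to training at large step-sizes}\label{sec:app}

\subsection{Acceleration in the chaotic phase}

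At the teacher, the population Hessian has an eigenvalue $2+O(1/r)$, while its eigenvalues in directions leaving the teacher's subspace are of order $1/r$. So the condition number is of order $r$, and the teacher is unstable for $\eta>1$.

\begin{theorem}\label{thm:acc}
Consider an admissible run with $r\ge C$ and $40\kappa r\delta<\varepsilon\le\frac14\tan\theta_0$. Let $L=\log(\tan\theta_0/\varepsilon)$, and let $T_\varepsilon$ be the least $T$ such that $\tan\theta_t\le\varepsilon$ for all $t\ge T$.
\begin{enumerate}
\item We have $c\gamma rL/\eta\le T_\varepsilon\le CrL/\eta$. In particular, $T_\varepsilon\ge crL$ for every $\eta\le3/2$.
\item There is an interval of step-sizes, depending only on $r$ and $\kappa$, of length at least $1/r$ and at distance $\asymp r^{-1/2}$ below $\eta_c$, on which the following holds. If $\xi_t=0$ and $|s_0-\frac{1+\eta}{3\eta}|\le c/\sqrt r$, then
\[
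T_\varepsilon\le C\sqrt r\,(\log r)\,L .
\]
\item Let the $\xi_t$ be independent and uniform on $[-\bar\xi,\bar\xi]$, where $\bar\xi=(\log r)/r$. For every $\eta\in[1,\eta_c-100\bar\xi]$ and every admissible initialization, with probability at least $1-e^{-\log^2r}$,
\[
T_\varepsilon\le Cr\sqrt{\eta_c-\eta}\,(\log r)^{3/2}L .
\]
At $\eta=\eta_c-100\bar\xi$ this is $O(\sqrt r\,(\log r)^2L)$.
\end{enumerate}
If $\kappa=1$, the upper bounds also apply to the time needed in Theorem~\ref{thm:main}\textup{(iii)}, with $L$ replaced by $\log((2+\tan\theta_0)/\varepsilon)$.
\end{theorem}

All step-sizes near $\eta_c$ belong to the Li--Yorke chaotic phase of $f_\eta$: at $\eta_c$ there is a point with $f^{(3)}(z)<z<f(z)<f^{(2)}(z)$ \citep[proof of Lemma 2]{chen}, and this condition is open. Part (ii) concerns unmodified gradient descent in a periodic window of that phase. Neither its step-size nor its initial norm depends on the sample.

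Part (iii) uses the chaotic expansion itself, and needs no window and no tuning of $s_0$. The random rescaling $\xi_t$ only keeps the norm from lingering near unstable orbits. By (i), it gives no acceleration when $\eta\le3/2$. The key is that long steps recur.

\begin{lemma}\label{lem:hit}
In the setting of Theorem~\ref{thm:acc}\textup{(iii)}, put $N=\lceil10\log r\rceil$ and $\varrho=\sqrt{\gamma N}$, and suppose $\varrho\le1/10$. Conditionally on $U_0,\dots,U_t$, with probability at least $c\varrho$ there is $j\in\{1,\dots,N+1\}$ with $1-z_{t+j}\le C\varrho^2$.
\end{lemma}

\subsection{The five phases with Gaussian data}

In the rest of this section we fix $\eta>0$ and $z_0>-\eta$, and allow constants to depend on them. We take $\xi_t=0$, an orthogonal initialization satisfying (A3), and $r$ sufficiently large. Except in the divergent case, we assume $\eta<\eta_c$, $s_0\le3$ and $z_0\le1-\gamma/3$.

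\begin{theorem}\label{thm:phases}
Under these assumptions the following hold.
\begin{enumerate}
\item \textbf{Monotonic.} If $\eta<2\sqrt2-2$, then $\ell(U_t)$ is non-increasing, and $U_t$ converges to a point with test error $O(r\delta^2)$.
\item \textbf{Catapult.} If $2\sqrt2-2<\eta<1$, the same convergence holds, but $\ell(U_1)>\ell(U_0)$ for $z_0$ near $1-\eta/2$.
\item \textbf{Periodic.} If the $f_\eta$-orbit of $z_0$ tends to a cycle with multiplier in $(-1,1)$, then $\sup_t|z_t-f_\eta^{(t)}(z_0)|=O(1/r)$.
\item \textbf{Chaotic.} If $f_\eta$ has a point of period three, then the gradient descent map has a compact forward-invariant set with positive topological entropy, containing an uncountable Li--Yorke scrambled set.
\item \textbf{Divergent.} If the $f_\eta$-orbit of $z_0$ is unbounded, then $\fro{U_t}\to\infty$.
\end{enumerate}
\end{theorem}

The hypothesis of (v) holds for almost every $z_0$ when $\eta>2$ \citep[Theorem 2.1]{chen}. For $1<\eta<\sqrt5-1$, the roots of $z^2+(\eta-1)z+1-\eta$ form a two-cycle with multiplier $9-2(1+\eta)^2$, to which (iii) applies.

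\subsection{Prediction by ergodic averaging}

Let $\cR_T=\frac1T\sum_{t<T}\cR(M_t)$ be the test error of a randomly chosen iterate. Let $\bar\cR_T=\cR(\frac1T\sum_{t<T}M_t)$ be that of the averaged predictor proposed by \citet{chen}.

\begin{theorem}\label{thm:avg}
For $1<\eta<\eta_c$, up to additive errors $O(1/r+1/T)$,
\[
c\,\cR_T^2\le\bar\cR_T\le C\,\cR_T^2 .
\]
If $\eta<\sqrt5-1$ and $z_0$ is attracted to the two-cycle, then, up to the same errors,
\[
\cR_T=\frac{\eta^2-1}{2\eta^2},\qquad\bar\cR_T=\frac{(\eta-1)^2}{4\eta^2}.
\]
\end{theorem}

Averaging therefore helps greatly just beyond the edge of stability, but its error does not vanish with more data or more iterations. For $\kappa=1$, rescaling a single iterate removes this bias, by Theorem~\ref{thm:main}(iii).

\section{Conclusion}

In quadratic networks of large width with Gaussian data, large step-sizes make the norm of the weights chaotic while the features converge. This continues up to the threshold $3\sqrt3/2-1$. Near it, the norm dynamics gives a square-root speed-up in feature learning, although the loss itself does not converge.

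Our sample size is polynomial but probably far from optimal, because we control the fourth moments uniformly. Other open problems are (i) students wider than the teacher, (ii) anisotropic inputs and other activations, and (iii) the behavior of typical runs for $\eta_c<\eta<2$.

\appendix
\section{Proofs of Main Results}

When analyzing one step we drop the index $t$ and mark time $t+1$ by a prime. Let $\Pi_*$ be the projection onto the range of $M_*$, $\Pi_\perp=I-\Pi_*$, and $b_c=1+\eta_c$. Note that $b_c^2=27/4$.

For symmetric $\Delta$, an eigendecomposition and the definition of $\delta$ give
\begin{equation}\label{eq:dev}
\Big\|\frac1n\sum_i(x_i^\top\Delta x_i)x_ix_i^\top-(\tr\Delta)I-2\Delta\Big\|\le\delta\|\Delta\|_* .
\end{equation}
Hence $\nabla\ell(U)=GU$, where
\begin{equation}\label{eq:G}
G=(s-1)I+2(M-M_*)+E,\qquad E=E^\top,\qquad\|E\|\le\delta(s+2).
\end{equation}
The update becomes
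\begin{equation}\label{eq:step}
U'=(S+J)U,\qquad S=\mu I-2\eta M,\qquad J=\eta(2M_*-E).
\end{equation}
If $s\le3$ and $r\delta\le1$, then $\|E\|\le5\delta$ and $\|J\|\le7\kappa\eta/r$.

\subsection{Proofs of results in Section~\ref{sec:main}}

We begin with an inequality for singular values.

\begin{lemma}\label{lem:sv}
Let $U$ have rank $r$ and let $U'=(\mu I-2\eta UU^\top+J)U$, where $6\eta\|U\|^2\le\mu$ and $J$ is any matrix with $\|J\|\le\mu/4$. Then $U'$ has rank $r$, and for $i\le j$,
\[
\log\frac{\sigma_i'}{\sigma_j'}\le\log\frac{\sigma_i}{\sigma_j}-\frac{2\eta}{\mu}(\sigma_i^2-\sigma_j^2)+\frac{5\|J\|}{\mu}.
\]
\end{lemma}

\begin{proof}
Write $U'=(I+JS^{-1})SU$ with $S=\mu I-2\eta UU^\top\succeq\mu I/2$. The function $x(\mu-2\eta x^2)$ increases on $[0,\sigma_1]$, so the ordered singular values of $SU$ are $\sigma_i(\mu-2\eta\sigma_i^2)$. The first two terms follow from $\log\frac{1-x}{1-y}\le y-x$ for $0\le y\le x<1$. The factor $I+JS^{-1}$ multiplies each singular value by a number in $[1-q,1+q]$, where $q=2\|J\|/\mu\le1/2$, and $\log\frac{1+q}{1-q}\le5q/2$.
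\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Put $A=70\kappa$, $K=16A^2$, $k=\lfloor r/(2A)\rfloor$ and $q_j=r\sigma_j^2/s$, so that $\sum_jq_j=r$. Define
\[
\Phi=\log\frac{\sigma_1}{\sigma_k}-\frac Ar\log\fro U .
\]
We prove by induction that $U$ has rank $r$, that the stated bounds on $\fro U$ and $z$ hold, and that $\Phi\le\log\sqrt{2A}+0.2$. The bounds on $\fro U$ imply $1/r\le\fro U\le\sqrt3$, so the second term of $\Phi$ is at most $0.05$ in absolute value. In particular the hypothesis holds at $t=0$.

The hypothesis gives $q_1/q_k\le2Ae^{1/2}\le4A$. Since $q_k\le r/k\le4A$, we get $q_1\le K$, which is the bound on $\|M\|$. By \eqref{eq:step}, $|\omega|\le2\eta\|M\|+\|J\|\le(6K+7\kappa)\eta/r$. For $C_0$ large it follows that
\begin{equation}\label{eq:small}
|\omega|\le\frac{\min(\eta,\gamma)}{100},\qquad\min(\mu,\mu+\omega)\ge\frac\gamma4,\qquad\mu\le3,\qquad h\le\frac7{C_0},
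\end{equation}
and that Lemma~\ref{lem:sv} applies.

\emph{The norm.} We have $s'=s(\mu+\omega)^2$ and
\[
1+\eta(0.98-s)\le\mu+\omega\le1+\eta(1.02-s).
\]
If $s\ge1.02$, then $s'\le s$. Otherwise $s'\le s(1+1.6(1.02-s))^2<2$. If $s\le1/2$, then $s'\ge s$. Otherwise $\fro{U'}\ge\gamma/(4\sqrt2)\ge\gamma/6$. This proves the bounds on $\fro{U'}$.

Let $b=1+\eta$ and $\tilde b=b+\xi+\omega\le b_c$. Since $0\le\eta s\le\tilde b$, we have $\eta s'=\eta s(\tilde b-\eta s)^2\le\tilde b^3/b_c^2$. Therefore
\[
1-z'=b-\eta s'\ge b-\frac{b^3}{b_c^2}-3|\xi+\omega|\ge\frac\gamma2-\frac{3\gamma}{50}\ge\frac\gamma3,
\]
where we used $b(b+b_c)/b_c^2\ge1/2$. Also
\[
-\log(\mu+\omega)\le\frac1\mu-1+\frac{2|\omega|}\mu=\frac{\eta(s-1)-\xi+2|\omega|}{\mu}\le\frac{\eta(s-1/2)}\mu,
\]
which is \eqref{eq:lognorm}.

\emph{The potential.} Lemma~\ref{lem:sv} gives
\[
\log(\sigma_1'/\sigma_k')\le\log(\sigma_1/\sigma_k)+h\big(A/2-2s(q_1-q_k)\big).
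\]
If $q_1<2Aq_k$, then $\Phi'\le\log\sqrt{2A}+Ah/2+0.05\le\log\sqrt{2A}+0.2$. If $q_1\ge2Aq_k$, then $r\le kq_1+rq_k\le rq_1/A$. So $2(q_1-q_k)\ge q_1\ge A$, and \eqref{eq:lognorm} yields
\[
\Phi'-\Phi\le h(A/2-As)+Ah(s-1/2)=0 .
\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Let $\cU$ be the range of $U$, so that $\tan\theta=\max_{0\ne w\in\cU}|\Pi_\perp w|/|\Pi_*w|$. The overlap $|\Pi_*w|$ can be far smaller than the second-order terms of a step. We therefore show that these terms are themselves proportional to the overlap.

Define $p_0=\sigma_r(U_0)^2$ and $p'=p(\mu-2\eta p)^2$. Let $M^+$ be the pseudoinverse, and put $B(v,w)=v^\top(I-pM^+)w$ and $\chi=28\kappa$. We prove the lemma by induction, together with
\begin{equation}\label{eq:inv}
\cos\theta\ge\tfrac12\cos\theta_0,\qquad|B(v,w)|\le\chi\,|v|\,|\Pi_*w|\quad\text{for all }v,w\in\cU .
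\end{equation}
At $t=0$, (A2) gives $|B(v,w)|\le\cos\theta_0|v||w|\le|v||\Pi_*w|$.

Assume \eqref{eq:inv}. For $w\in\cU$ it gives $|(I-pM^+)w|\le\chi|\Pi_*w|$. Hence
\[
p\le(1+\chi)\sigma_r^2\le3(1+\chi)/r,\qquad|(M-pI)w|\le(3K\chi/r)\,|\Pi_*w| .
\]
Since $h$ is small, $p$ and $\|M\|$ are at most $\mu/(6\eta)$. So $\mu_p:=\mu-2\eta p$ and the eigenvalues of $S$ lie in $[\mu/2,\mu]$.

\emph{The angle.} Since $S\cU=\cU$, the map $w\mapsto w'=(S+J)S^{-1}w$ is a bijection from $\cU$ to $\cU'$. Using $S^{-1}-\mu_p^{-1}I=2\eta\mu_p^{-1}S^{-1}(M-pI)$, we get
\[
w'=w+\frac{2\eta}{\mu_p}M_*w+e,\qquad e=\frac{4\eta^2}{\mu_p}M_*S^{-1}(M-pI)w-\eta ES^{-1}w .
\]
By (A3) and \eqref{eq:inv}, $r\delta|w|\le2|\Pi_*w|/C_0$. Thus, for $C_0$ large,
\[
|e|\le48\kappa K\chi h^2|\Pi_*w|+10r\delta h|w|\le\frac h{4\kappa}|\Pi_*w| .
\]
The first term of $e$ lies in the range of $M_*$, and the nonzero eigenvalues of $2\eta M_*/\mu_p$ lie in $[2h/\kappa,4\kappa h]$. Consequently
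\begin{gather}
|\Pi_*w'|\ge(1+h/\kappa)|\Pi_*w|,\qquad|w'-w|\le5\kappa h|\Pi_*w|,\qquad|w'|\ge\big(1-\tfrac h{4\kappa}\big)|w|,\label{eq:w}\\
|\Pi_\perp(w'-w)|\le10r\delta h(1+\tan\theta)|\Pi_*w| .\notag
\end{gather}
It follows that
\[
\frac{\tan\theta-10r\delta h(1+\tan\theta)}{1+5\kappa h}\le\tan\theta'\le\frac{\tan\theta+10r\delta h(1+\tan\theta)}{1+h/\kappa}.
\]
Since $h$ and $r\delta$ are small, this gives the two inequalities of the lemma. Iterating the upper one from time $0$ gives $\tan\theta'\le\tan\theta_0+20\kappa r\delta$. So $\sec\theta'\le\sec\theta_0+1\le2\sec\theta_0$, which is the first part of \eqref{eq:inv}.

\emph{The form $B$.} For any $U$ of rank $r$ we have $U^\top M^+U=I$. As $U'=(S+J)U$, this implies $v'^\top(M')^+w'=v^\top S^{-2}M^+w$. Hence
\[
B'(v',w')=(v'^\top w'-v^\top w)+v^\top(I-p'S^{-2}M^+)w .
\]
Let $\phi(x)=x(\mu-2\eta x)^2$. On $(0,\mu/(6\eta)]$, $\phi$ increases and $\phi(x)/x$ decreases. Therefore $1-\phi(p)/\phi(x)=\psi(x)(1-p/x)$ for some $\psi(x)\in[0,1]$. The second term above is thus $B(\psi(M)v,w)$, whose absolute value is at most $\chi|v||\Pi_*w|$.

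The first term equals $v^\top(w'-w)+(S^{-1}v)^\top Jw'$. Its absolute value is at most
\[
5\kappa h|v||\Pi_*w|+h|v|\big(4\kappa|\Pi_*w'|+10r\delta|w'|\big)\le14\kappa h|v||\Pi_*w| .
\]
Finally, \eqref{eq:w} gives $|v'||\Pi_*w'|\ge(1+\frac h{2\kappa})|v||\Pi_*w|$. Since $\chi+14\kappa h=\chi(1+\frac h{2\kappa})$, the second part of \eqref{eq:inv} holds at the next step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Here $M_*=\Pi_*/r$. Let $\Pi$ be the projection onto $\cU$. Then $U'=(\tilde\mu I-2\eta M+\tilde J)U$, where
\[
\tilde\mu=\mu+2\eta/r\in[\mu,2\mu],\qquad\tilde J=-\eta(2\Pi_\perp\Pi/r+E),\qquad5\|\tilde J\|/\tilde\mu\le hD .
\]
Since $\sigma_1^2\ge s/r$, we have $\sigma_1^2-\sigma_r^2\ge\frac sr\frac Y{1+Y}$. By Lemma~\ref{lem:sv},
\[
1+Y'\le(1+Y)\exp\Big(2hD-\frac{2hsY}{1+Y}\Big)\le(1+Y-hsY)(1+3hD).
\]
The last step uses that $h$ is small, $s\le3$ and $D\le35$. Both claims follow.
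\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Lemma~\ref{lem:norm} gives $z'+\eta=(z+\eta)(1-z+\xi+\omega)^2$, which we compare with \eqref{eq:cubic}. By \eqref{eq:dev} and the definition of $\delta$,
\[
\ell(U)=\frac1{4n}\sum_i\zeta_i^2+\frac14\cR(M)+O(\delta).
\]
Since $M-M_*$ has rank at most $2r$ and norm $O(1/r)$,
\begin{equation}\label{eq:fro}
\fro{M_t-M_*}^2=O(1/r),
\end{equation}
and (i) follows.

(ii) The bounds on $\tau_t$ follow from \eqref{eq:small}. Lemma~\ref{lem:angle} gives
\[
\tan\theta'-20\kappa r\delta\le\big(1-\tfrac h{2\kappa}\big)(\tan\theta-20\kappa r\delta),\qquad\tan\theta'+2r\delta\ge e^{-7\kappa h}(\tan\theta+2r\delta),
\]
and we iterate.

(iii) Summing \eqref{eq:lognorm} and using $1/r\le\fro{U_j}\le\sqrt3$, we get for $i\le t$
\[
\sum_{j=i}^{t-1}h_js_j\ge\frac{\tau_t-\tau_i}2-1 .
\]
Let $\varepsilon_1=c\varepsilon\le1/12$ with $c$ small, and let $L_1=\log((2+\tan\theta_0)/\varepsilon)$. By (ii) there is $t_1$ with $\tau_{t_1}=O(L_1)$ such that $D_t\le\varepsilon_1$ for all $t\ge t_1$. Lemma~\ref{lem:flat} gives $Y_{t_1}\le2e^{70\tau_{t_1}}$ and, for $t\ge t_1$,
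\[
Y_t\le Y_{t_1}e^{1-(\tau_t-\tau_{t_1})/4}+3\varepsilon_1\sum_{j=t_1}^{t-1}h_je^{1-(\tau_t-\tau_{j+1})/4}.
\]
The sum is bounded by an absolute constant. So $Y_t+\sin\theta_t\le\varepsilon/2$ once $\tau_t\ge CL_1$. Now $\|rM_t/s_t-\Pi_*\|\le Y_t+\sin\theta_t$, and this matrix has trace zero and rank at most $2r$. Hence $\cR(M_t/s_t)\le\frac4r(Y_t+\sin\theta_t)^2\le\varepsilon^2/r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
For unit $v,w$, the variables $(x^\top v)^2(x^\top w)^2$ and $\zeta(x^\top v)^2$ have means $1+2(v^\top w)^2$ and $0$, and $\psi_{1/2}$-norms $O(1+\varsigma)$. The deviations in the definition of $\delta$ are restrictions of quadratic forms in each of $v$ and $w$. Passing to a $1/4$-net of size at most $9^d$ therefore loses at most a factor $4$. Theorem~\ref{thm:prob}(i) with $u=7d$ and a union bound give the estimate on $\delta$.

Write $Q_0=W(W^\top W)^{-1/2}$ with $W$ a standard Gaussian $d\times r$ matrix, and let $Q_*$ be an orthonormal basis of the range of $M_*$. By Theorem~\ref{thm:prob}(ii),
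\[
\cos\theta_0\ge\sigma_r(Q_*^\top W)/\|W\|\ge\rho/(3\sqrt{rd})
\]
with probability at least $1-3\rho-e^{-d/2}$. The assumed sample size then gives (A3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
For $b$ near $b_c$ let $\varphi_b(u)=u(b-u^2)$. Its critical point $v$ has image $v_1=b^{3/2}/b_c$, and $b-v_1^2=b(1-b^2/b_c^2)$. So $b-v_1^2$ has the sign of $b_c-b$, and
\[
|b-v_1^2|\asymp|\varphi_b(v_1)|\asymp|b-b_c| .
\]
Define $w_0=v$, and $w_{j+1}\in(0,v)$ by $\varphi_b(w_{j+1})=w_j$. These points depend continuously on $b$. They decay geometrically, because $w_j/w_{j+1}\ge2b/3>3/2$. Hence
\[
w_kb^k=v\prod_{j=1}^k(1-w_j^2/b)^{-1}\asymp1,
\]
and $w_k\asymp b_c^{-k}$ uniformly for $|b-b_c|\le1/k$. For large $k$, the function $|\varphi_b(v_1)|-w_k$ is negative at $b=b_c$ and positive at $b=b_c\pm1/k$. Let $1+\eta_k^\pm$ be a zero on each side. Then $\gamma_k\asymp b_c^{-k}$.

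Now consider the perturbed sequence. Since $v$ is critical, $u_1=v_1+O(\beta^2\gamma_k^2)$. This gives the claim at $t=1$, and $u_2=w_k(1+O(\beta^2\gamma_k))$. In the coordinate $\log u$, the map $\varphi_b$ has derivative $1-2u^2/(b-u^2)$, which lies in $[-1,1]$ when $u^2\le b/2$. By induction, for $0\le j\le k$ we have $u_{2+j}^2\le b/2$ and
\[
|\log(u_{2+j}/w_{k-j})|=O(\beta^2\gamma_k+j\beta^2\gamma_k^2)=O(\beta^2\gamma_k).
\]
For small $\beta$ this yields $|u_{k+2}-v|\le\beta\gamma_k$, and the argument repeats.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $k$ large, $b=1+\eta_k^+$, $|\eta-\eta_k^+|<\beta^2\gamma_k^2/2$ and $r\ge20\beta^{-2}\gamma_k^{-2}$. Let $Q_*$ be an orthonormal basis of the range of $M_*$, and let $Q_1$ be an orthonormal $r$-frame orthogonal to it. Matrices of the form $U=(\alpha Q_*+\lambda Q_1)/\sqrt r$ satisfy $U^\top U=(s/r)I$, and all their principal angles have cotangent $|\alpha/\lambda|$. By \eqref{eq:step} this form is preserved, with
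\[
\alpha'=(\hat\mu+2\eta/r)\alpha,\qquad\lambda'=\hat\mu\lambda,\qquad\hat\mu=1+\eta-\eta s-2\eta s/r .
\]
Start at the angle $\theta_0$ with $s_0=b/(3\eta)\in[1/2,1]$, and put $u_t=\sqrt{\eta s_t}$. While $s_t\le2$, the recursion of Lemma~\ref{lem:window} holds with $|\omega_t|\le|\eta-\eta_k^+|+10/r\le\beta^2\gamma_k^2$. The lemma in turn gives $s_{t+1}\le2$, so it applies for all time.

In each period of $k+2$ steps, one step has $-\hat\mu\asymp\gamma_k$ and the others have $\hat\mu\ge1/2$. Over a period, $\log|\alpha/\lambda|$ therefore changes by
\[
\sum\log\Big(1+\frac{2\eta}{r\hat\mu_t}\Big)\le\frac{2\eta}r\Big(2(k+1)-\frac c{\gamma_k}\Big).
\]
For large $k$ this is a fixed negative number. Each single increment is bounded, so $\alpha_t/\lambda_t\to0$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:app}}

Put $u_t=\sqrt{\eta s_t}$. By Lemma~\ref{lem:norm} there is $C_1=C_1(\kappa)\ge1$ with
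\begin{equation}\label{eq:u}
u_{t+1}=u_t(1+\eta+\xi_t+\omega_t-u_t^2),\qquad|\omega_t|\le C_1/r .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Shift time so that $t=0$, and let $b=1+\eta$. By Lemma~\ref{lem:norm}, $u_0\ge1/r$ and $b-u_0^2\ge\gamma/3\ge33\bar\xi$.

\emph{Reduction to a scalar chain.} Given the past, $u_{j+1}/u_j=\fro{U_{j+1}}/\fro{U_j}$ is a $1$-Lipschitz function of $\xi_j$. By \eqref{eq:u}, its range contains the interval with center $b-u_j^2$ and radius $\hat\xi=\bar\xi-C_1/r$. Its law therefore dominates $\hat\xi/\bar\xi$ times the uniform law on that interval. Since $(\hat\xi/\bar\xi)^{N+1}=(1-C_1/\log r)^{N+1}\ge c$, it suffices to prove the claim for the chain
\[
u_{j+1}=u_j(b_j-u_j^2),\qquad b_j\text{ independent and uniform on }[b-\hat\xi,b+\hat\xi].
\]
In the coordinate $X_j=u_j/\sqrt{b_j}$ this reads
\[
X_{j+1}=(1-\epsilon_j)F(X_j),\qquad F(x)=b_cx(1-x^2),\qquad\epsilon_j=1-\frac{b_j^{3/2}}{b_c\,b_{j+1}^{1/2}}\in[\gamma/3,\gamma].
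\]
With $x_*=1/\sqrt3$ we have $1-F(x)=b_c(x-x_*)^2(x+2x_*)$.

Condition on $b_1,b_2,\dots$. Then $X_1$ is uniform on an interval $I_1$ of length $2\hat\xi u_0/\sqrt{b_1}\ge r^{-2}$. The distance from $I_1$ to $0$ exceeds this length because $b-u_0^2\ge33\bar\xi$. So does its distance to $1$, which is at least $\gamma/3$. Let $d\nu=dx/\sqrt{x(1-x)}$, a measure of mass $\pi$. The law of $X_1$ is then within constant factors of normalized $\nu$ on $I_1$. Let $I_j$ be the range of $X_j$.

\emph{Expansion.} Measured with respect to $\nu$, the absolute derivative of $x\mapsto(1-\epsilon_j)F(x)$ is
\[
\frac{3(x+x_*)}{\sqrt{(1+x)(x+2x_*)}}\cdot\sqrt{\frac{(1-\epsilon_j)(1-F(x))}{1-F(x)+\epsilon_jF(x)}} .
\]
The first factor is at least $3/2$, since $2(x+x_*)$ is at least $1+x$ and at least $x+2x_*$. Its logarithm is Lipschitz on $[0,1]$. Outside $H=[x_*-\varrho,x_*+\varrho]$ we have $1-F\ge3\gamma N$, so there the second factor lies in $[1-1/N,1]$.

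As long as $I_j$ misses $H$, the map is thus monotone on $I_j$ and $\nu(I_{j+1})\ge1.4\,\nu(I_j)$. Since $1.4^{N-1}r^{-2}>\pi$, there is a first $j\le N$ for which $I_j$ meets $H$. The lengths of $I_1,\dots,I_{j-1}$ have a bounded sum, and $(1-1/N)^N\ge1/4$. So the $\nu$-derivative of the map $I_1\to I_j$ varies by at most a constant factor.

\emph{Conclusion.} Either $I_j$ lies in $[x_*-2\varrho,x_*+2\varrho]$, or it covers a subinterval of it of length $\varrho$. In both cases $|X_j-x_*|\le2\varrho$ with probability at least $c\varrho$. On that event $1-X_{j+1}=O(\gamma+\varrho^2)$, and so $b-u_{j+1}^2=O(\varrho^2)$. Since $1-z=b-u^2$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
By Theorem~\ref{thm:main}(ii), $\tau_t\ge3\kappa L$ implies $T_\varepsilon\le t$, and $\tan\theta_t\le\varepsilon$ implies $\tau_t\ge L/(14\kappa)$. So all claims, including the last sentence of the theorem, reduce to bounds on the clock. Part (i) follows from the bounds in Theorem~\ref{thm:main}(ii).

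(ii) Use the minus sign in Lemma~\ref{lem:window}, and let $k$ be the largest integer with $\beta^2\gamma_k^2\ge2C_1/r$. Then $\gamma_k\asymp r^{-1/2}$ and $k\asymp\log r$. Take the interval $|\eta-\eta_k^-|\le\beta^2\gamma_k^2/2$. By \eqref{eq:u} and the assumption on $s_0$, the lemma applies. Thus $\mu_t=O(r^{-1/2})$, and so $h_t\ge c/\sqrt r$, whenever $t\equiv1\pmod{k+2}$. All other $h_t$ are positive. Hence $\tau_t\ge ct/(\sqrt r\log r)$ for $t\ge2$.

(iii) If $\varrho>1/10$, the bound follows from (i). Otherwise divide time into blocks of length $N+1$. By Lemma~\ref{lem:hit}, conditionally on the past, each block has probability at least $c\varrho$ of containing a step with $\mu_j\le C\varrho^2+\bar\xi$, and hence with $h_j\ge c/(r\varrho^2)$. The number of such blocks dominates a binomial variable. For $t\ge4N$, Chernoff's bound gives at least $c\varrho t/N$ of them before time $t$, except with probability $e^{-c\varrho t/N}$. Then $\tau_t\ge ct/(r\varrho N)$. Take $t=\lceil Cr\varrho NL\rceil$. For $C$ large the clock exceeds the required multiple of $L$. The failure probability is at most $e^{-\log^2r}$, since $r\varrho^2=r\gamma N\ge\log^2r$.
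\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
(iii) By Theorem~\ref{thm:main}(i), $z_t-f_\eta^{(t)}(z_0)=O(1/r)$ for each fixed $t$. After a fixed time, both sequences lie in a small interval around a point of the cycle, on which the return map is a strict contraction. From then on the errors $O(1/r)$ sum geometrically.

(i) and (ii), \emph{descent}. Differentiating \eqref{eq:G} and using \eqref{eq:dev}, we find that for $\fro V=O(1)$,
\[
\nabla^2\ell(V)\preceq\big(3\fro V^2-1+6\|V\|^2+O(\delta)\big)I .
\]
On the segment $V=U-\lambda\eta GU$, $0\le\lambda\le1$, we have $\fro V^2=s(1-\lambda z)^2+O(1/r)$ and $\|V\|^2=O(1/r)$. A direct computation shows that
\[
1-\int_0^1(1-\lambda)\big(3(z+\eta)(1-\lambda z)^2-\eta\big)\,d\lambda=\tfrac14(2-z)(1+g_\eta(z)).
\]
Taylor's formula therefore gives
\begin{equation}\label{eq:descent}
\ell(U')\le\ell(U)-\eta\fro{\nabla\ell(U)}^2\Big[\tfrac14(2-z)(1+g_\eta(z))-O(1/r)\Big].
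\end{equation}
The minimum of $1+g_\eta$ is $2-(\eta+2)^2/4$, attained at $1-\eta/2$. If $\eta<2\sqrt2-2$ it is positive, and the loss is monotone. If $\eta>2\sqrt2-2$, then $|f_\eta(z_0)|>|z_0|$ for $z_0$ near $1-\eta/2$, and the loss rises by Theorem~\ref{thm:main}(i).

\emph{Convergence.} For $\eta<1$, $f_\eta$ has no two-cycle in $[-\eta,2]$ \citep[Lemma 1]{chen}. The interval $(-\eta,1)$ is invariant and the fixed point $-\eta$ is repelling. So $f_\eta^{(t)}(z_0)\to0$ by Theorem~\ref{thm:dyn}(i). By (iii), the bracket in \eqref{eq:descent} is eventually at least $(1-\eta)/2$. Theorem~\ref{thm:ama} shows that $U_t$ converges to a point $U$, and $GU=0$ there.

Let $P$ be the projection onto the range of $U$, and $k\ge1$ its rank. The identity $\tr(PG)=0$ reads
\begin{equation}\label{eq:trace}
(k+2)(s-1)=2(\tr(PM_*)-1)-\tr(PE),
\end{equation}
so $s-1\le5\delta$. Let $Q$ be any subsequential limit of orthonormal bases of the ranges of $U_t$. Its range contains that of $U$, and makes an angle $\theta$ with the teacher, where $\tan\theta\le20\kappa r\delta$.

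Suppose $k<r$. Every unit $v$ in the range of $Q$ with $Pv=0$ satisfies $v^\top Gv\le10\delta-2\cos^2\theta/(\kappa r)<0$. Since $GP=0$, along the subsequence
\[
\frac{\det(U_{t+1}^\top U_{t+1})}{\det(U_t^\top U_t)}\to\det\big(Q^\top(I-\eta G)^2Q\big)\ge\det\big(Q^\top(I-\eta G)Q\big)^2>1 .
\]
This holds for every such $Q$, so $\det(U_t^\top U_t)$ is eventually increasing and cannot tend to $0$. Hence $k=r$. Now $\tr(PM_*)\ge1-\sin^2\theta$, so \eqref{eq:trace} gives $s-1=O(\delta)$. From $GP=0$ and $\|M_*-M_*P\|\le(\kappa/r)\sin\theta$ we get $\|M-M_*\|=O(\delta)$. Thus $\cR(M)=O(r\delta^2)$.

(iv) Necessarily $\eta>1$. The interval $[-\eta,1]$ is invariant. It contains the three-cycle, since $f_\eta(z)<z$ on $[1,2)$ and orbits outside $[-\eta,2]$ escape. Take $k,J_0,J_1$ from Theorem~\ref{thm:dyn}(ii). The intervals lie in the interior of $f_\eta([-\eta,1])\subset[-\eta,1-\gamma/2]$, so every $z_0\in J_0\cup J_1$ gives an admissible run for large $r$.

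Fix $Q_0$ and vary $z_0$. Each $z_t$ is continuous in $z_0$, and $z_{t+k}=f_\eta^{(k)}(z_t)+O(1/r)$. So if $z_{jk}$ maps a closed interval of initial values onto $J_0$ or $J_1$, then that interval has closed subintervals which $z_{(j+1)k}$ maps onto $J_0$ and onto $J_1$. By nested intersection, every binary sequence is the itinerary of $(z_{jk})_{j\ge0}$ for some run. The closure of the union of these bounded orbits is compact and forward-invariant. As $J_0$ and $J_1$ are disjoint, its entropy is at least $(\log2)/k$. Theorem~\ref{thm:dyn}(iii) gives the scrambled set.

(v) For each fixed $t$, induction in \eqref{eq:step} gives $\|M_t\|=O(1/r)$ and $z_t=f_\eta^{(t)}(z_0)+O(1/r)$. So $z_t\ge3$ for some $t$. Whenever $z\ge3$, \eqref{eq:G} gives
\[
\tr(U^\top U')/s\le1-z+2\eta\kappa/r+(z+3\eta)\delta\le-3/2 .
\]
Then $\fro{U'}\ge\frac32\fro U$, and this repeats forever.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
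Write $\langle\cdot\rangle$ for the average over $t<T$. By \eqref{eq:fro} and convexity,
\[
\cR_T=\langle z^2\rangle/\eta^2+O(1/r),\qquad\bar\cR_T=\langle z\rangle^2/\eta^2+O(1/r).
\]
By Lemma~\ref{lem:norm}, $\log\fro{U_t}$ is bounded and has increments $\log(1-z_t)+O(1/r)$. So $\langle\log(1-z)\rangle=O(1/r+1/T)$, that is,
\[
-\langle z\rangle=\langle-\log(1-z)-z\rangle+O(1/r+1/T).
\]
On $[-\eta,1-\gamma/3]$ we have $-\log(1-z)-z\asymp z^2$, which proves the first claim. The points of the two-cycle have sum and product both equal to $1-\eta$. Their mean is therefore $(1-\eta)/2$ and their mean square is $(\eta^2-1)/2$. The orbit of $z_0$ approaches the cycle geometrically, so the second claim follows from Theorem~\ref{thm:phases}(iii).
\end{proof}

\section{Auxiliary results}

\begin{theorem}\label{thm:prob}
\begin{enumerate}
\item \textup{\citep[Theorem 3.1]{kc}} Let $Z_1,\dots,Z_n$ be independent and centered, with $\psi_{1/2}$-norm at most $V$, that is, $\mathbb E\exp\sqrt{|Z_i|/V}\le2$. For $u>0$, with probability at least $1-2e^{-u}$, $|\frac1n\sum_iZ_i|\le CV(\sqrt{u/n}+u^2/n)$.
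\item \textup{\citep{sankar,davidson}} A standard Gaussian $r\times r$ matrix has $\sigma_r\le\rho/\sqrt r$ with probability at most $2.35\rho$. A standard Gaussian $d\times r$ matrix with $r\le d$ has norm above $3\sqrt d$ with probability at most $e^{-d/2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dyn}
Let $f$ be a continuous self-map of a compact metric space $X$.
\begin{enumerate}
\item \textup{\citep{coppel}} If $X$ is an interval and $f$ has no two-cycle, then every orbit converges to a fixed point.
\item \textup{(Bowen--Franks and Misiurewicz; see \citealp[Chapter 4]{ruette})} If $X$ is an interval and $f$ has a three-cycle, then there are $k\ge1$ and disjoint closed intervals $J_0,J_1$ such that the interior of each $f^{(k)}(J_i)$ contains $J_0\cup J_1$.
\item \textup{\citep{bgkm}} If $f$ has positive topological entropy, then it has an uncountable scrambled set. That is, for any two distinct points of this set, the distance between their iterates has $\liminf$ zero and positive $\limsup$.
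\end{enumerate}
\end{theorem}

\begin{theorem}[\citealp{absil}]\label{thm:ama}
Let $\ell$ be real analytic, and let $U_{t+1}=U_t-\eta\nabla\ell(U_t)$ be a bounded sequence. If $\ell(U_t)-\ell(U_{t+1})\ge c\fro{\nabla\ell(U_t)}^2$ for some $c>0$ and all large $t$, then $U_t$ converges.
\end{theorem}

\end{document}
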